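# Persistently exciting finite differences for Lipschitz functions that are not regular

Claude

*Autonomous unpublished manuscript*

## Abstract

Teel's finite difference algorithm uses two function values per step, taken along a slowly varying, persistently exciting direction. It is known to converge for locally Lipschitz functions that are regular. We remove the regularity assumption. Consider a compact sublevel set with no stationary points above a target level. With small parameters and unit probing vectors, the algorithm converges to a small neighborhood of the target set if the difference window contains the current point, varies slowly, and has length at least $\sigma/3$ times the step size. Here $\sigma$ measures the failure of the chain rule and is at most twice the Lipschitz constant. It vanishes for regular and for semialgebraic functions, and then the window conditions are not needed. Planar examples show that neither the constant 3 nor the slow variation can be relaxed in general.

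## 1 Introduction

### 1.1 Background

We consider the minimization of a locally Lipschitz function on $\mathbb{R}^n$ from its values alone. Teel [15] proposed an explicit algorithm that takes one finite difference per step, along a probing vector that changes slowly. He showed that it converges to a small neighborhood of the minimizing set when the function is regular and the probing vector satisfies a generalized persistency of excitation (GPE) condition. His proof shows that the function decreases along a differential inclusion, and regularity supplies the chain rule for this purpose.

That chain rule is now known to hold more widely, for example for semialgebraic functions [6]. Functions that obey it are called path differentiable [3]. For general Lipschitz functions it fails, and subgradient trajectories can climb or cycle away from the stationary points [5].

Two other approaches do cover general Lipschitz functions. Direct search, line search and discrete gradient methods [1], [8], [13] enforce descent, by testing trial points or by solving an equation at each step. Smoothing methods [9], [11], [12] choose the distribution of the probes so that the mean step is the gradient of a smoothed function. The recent deterministic extremum seeking scheme of [16] is of the second kind, with demodulation signals matched to the probing signal. Teel's algorithm has no descent test and no matched distribution, so neither approach applies to it.

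### 1.2 Contribution

We extend the convergence result of [15, Section 5] to locally Lipschitz functions that need not be regular (Theorem 1). The step size is compared with the length of the difference window through a number $\sigma$, which we call the chain rule defect. When $\sigma=0$ there is no new restriction and the result of [15] is recovered. That case follows from known arguments, and our contribution is the case $\sigma>0$.

The result is easiest to state for an $L$-Lipschitz function, unit probing vectors, a constant step size $\tau$, and central differences of small half-width $\lambda$. Under the sublevel set and GPE assumptions of [15], the algorithm converges to a small neighborhood of the target whenever

$$\tau L\le 3\lambda .$$

If 3 is replaced by any larger number, there is a planar function for which the algorithm has attracting periodic orbits, away from the only stationary point, for arbitrarily small $\lambda$. Windows whose endpoints move at a fixed positive speed can cause the same failure, however small that speed and the ratio of step size to window length may be (Theorem 2). We also obtain exact convergence with vanishing parameters.

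The examples show that the differential inclusion of [15] need not be asymptotically stable without regularity. We therefore prove descent only for those of its solutions that are limits of the algorithm. Passing to limit curves is a standard technique [2], [6], as is viewing a difference quotient as the derivative of a local average [9]. Here the average is one-dimensional and turns with the probing vector.

Our results are qualitative and give no rate. For general Lipschitz functions, deterministic methods need exponentially many evaluations in the dimension, in the worst case, to find approximate stationary points [7], [10].

Section 2 gives definitions and Section 3 proves a scalar estimate. Section 4 describes the algorithm, Section 5 proves convergence, and Section 6 discusses the necessity of the conditions.

## 2 Definitions

We write $|x|_{\mathcal A}$ for the distance from $x$ to a set $\mathcal A$, and $\overline{\mathcal B}$ for the closed unit ball. Throughout, $f:\mathbb{R}^n\to\mathbb{R}$ is locally Lipschitz and $\partial f$ is its **Clarke generalized gradient**. A point $x$ is **stationary** if $0\in\partial f(x)$. The function is **regular** if its one-sided derivative $f'(x;u)$ always exists and equals the maximum of the interval $u^T\partial f(x)$.

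We use three facts from [4, Chapter 2].

- **(F1)** The map $\partial f$ is upper semicontinuous, with nonempty, compact, convex values. If $f$ is $L$-Lipschitz near $x$, then $\partial f(x)\subseteq L\overline{\mathcal B}$.
- **(F2)** For all $x,y$ there is a point $z$ between them with $f(y)-f(x)\in (y-x)^T\partial f(z)$.
- **(F3)** Given any null set, $\partial f(x)$ is the convex hull of the limits of gradients at points that tend to $x$ and avoid that set.

By (F1) and (F2), whenever a curve $z$ and $f\circ z$ are both differentiable at $t$,

$$\tfrac{d}{dt}f(z(t))\in \dot z(t)^T\partial f(z(t)).\tag{1}$$

**Definition 1** *The **chain rule defect** of $f$ on a bounded open set $\mathcal U$ is the least $\sigma\ge0$ such that, for every Lipschitz curve $z$ in $\mathcal U$, the interval $\dot z(t)^T\partial f(z(t))$ has length at most $\sigma|\dot z(t)|$ for almost all $t$.*

The least value exists because a countable union of null sets is null. If $f$ is $L$-Lipschitz on $\mathcal U$, then $\sigma\le 2L$.

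If $f$ is regular, then $\sigma=0$. Indeed, wherever $z$ and $f\circ z$ are differentiable we have $f'(z;\dot z)=-f'(z;-\dot z)$, so the two endpoints of the interval coincide. More generally, $\sigma=0$ for path differentiable functions, and hence for semialgebraic ones [6, Theorem 5.8].

## 3 A scalar estimate related to minimization

In the following lemma, $D$ should be thought of as the negative derivative of a function being minimized. Steps longer than $2/\beta$ can increase that function, so we estimate only the net effect of many steps. For $0<\mu\le M$, put

$$\rho(\mu):=\frac{4M}{\log(1+2M/\mu)},$$

and note that $\rho(\mu)\to0$ as $\mu\to0$.

**Lemma 1** *Let $J$ be an interval and let $D:J\to[-M,M]$ be Lipschitz with constant $\beta>0$. Suppose $s_0,\dots,s_N\in J$ satisfy $s_N\ge s_0$ and*

$$s_{k+1}-s_k\le\tau_kD(s_k),\qquad 0<\tau_k\le 3/\beta\qquad(0\le k<N).$$

*Then, for each $\mu\in(0,M]$,*

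$$\int_{s_0}^{s_N}D(s)\,ds\ \ge\ \frac{\mu}{4}\Big(s_N-s_0-\rho(\mu)\sum_{k<N}\tau_k\Big)-\frac{9M^2}{\beta}.\tag{2}$$

**Proof.** Multiplying all $s_k$ and $\tau_k$ by $\beta$ reduces the claim to $\beta=1$. We may assume $s_N>s_0$.

We first extract a monotone chain. Start at the index $N$. While the current index $l$ has $s_l>s_0$, move to the largest $k<l$ with $s_k<s_l$. Then $s_l\le s_{k+1}$, so $0<s_l-s_k\le\tau_kD(s_k)$. In increasing order, the points visited are

$$y_0\le s_0<y_1<\dots<y_m=s_N .$$

For $i<m$ they satisfy $D(y_i)>0$ and $y_{i+1}-y_i\le\hat\tau_iD(y_i)\le3M$, where the $\hat\tau_i$ are step sizes with distinct indices.

Fix $i\le m-2$ and write

$$d=D(y_i),\qquad d'=D(y_{i+1}),\qquad h=y_{i+1}-y_i,\qquad u=d+h-d'.$$

Then $d,d'>0$, $h\le 3d$ and $0\le u\le\min\{2h,4M\}$. Integrate the bound $D(y_i+r)\ge d-r$ over $[0,u/2]$, and the bound $D(y_i+r)\ge d'-h+r$ over $[u/2,h]$. This gives

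$$\int_{y_i}^{y_{i+1}}D\ \ge\ \frac{d'^2-d^2}{2}+\frac{u(4d-u)}{4}\ \ge\ \frac{d'^2-d^2}{2}+\frac{ud'}{4},\tag{3}$$

because $4d-u=3d-h+d'\ge d'$. (The first inequality is the scalar case of the interpolation inequality for smooth functions in [14].)

Write $\rho=\rho(\mu)$. If $d'\ge\mu$, then $u\le ud'/\mu$. If $d'<\mu$, concavity of the logarithm on $0\le u\le4M$ gives $u\le\rho\log(1+u/(d'+\mu))$. Also $d'+u+\mu=d+h+\mu\le(1+\hat\tau_i)(d+\mu)$. In both cases, therefore,

$$h+d-d'=u\ \le\ \frac{ud'}{\mu}+\rho\hat\tau_i+\rho\log\frac{d+\mu}{d'+\mu}.$$

Insert this in (3) and sum over $i\le m-2$. The three telescoping terms cost at most $M^2/2$, $\mu M/4$ and $\frac{\mu\rho}{4}\log(1+M/\mu)\le\mu M$. Hence

$$\int_{y_0}^{y_{m-1}}D\ \ge\ \frac\mu4\Big(y_{m-1}-y_0-\rho\sum_{k<N}\tau_k\Big)-\frac74M^2 .$$

Finally, $y_{m-1}-y_0\ge s_N-s_0-3M$, and the integral on the left differs from the one in (2) by at most $6M^2$. ■

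## 4 Persistently exciting finite differences

Our assumption on $f$ is [15, Assumption 2] with regularity deleted.

**Assumption 1** *There are numbers $\underline f<\overline f$ such that*

1. *$\mathcal C:=\{x:f(x)\le\overline f\}$ is compact,*
2. *$\mathcal A:=\{x:f(x)\le\underline f\}$ is nonempty,*
3. *$\mathcal C\setminus\mathcal A$ contains no stationary point.*

A **probing signal** is a bounded, $2\pi$-periodic function $v:\mathbb{R}\to\mathbb{R}^n$ that is continuous at almost every point. It is **exciting at** $x$ if the set $\{\theta:0\notin v(\theta)^T\partial f(x)\}$ has positive measure.

**Assumption 2** *The probing signal $v$ is exciting at every point of $\mathcal C\setminus\mathcal A$.*

This is the GPE condition of [15] for the matrix $\omega=vv^T$. Indeed, the minimum of $\int_0^{2\pi}z^T\omega z\,d\theta$ over measurable selections $z(\theta)\in\partial f(x)$ is the integral of the squared distance from $0$ to $v(\theta)^T\partial f(x)$. Every continuous periodic $\omega$ that is positive semidefinite and of rank at most one, as used by the algorithm in [15], comes from a probing signal.

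Some signals are exciting at every nonstationary point of every $f$. By the separation theorem, this holds for $(\cos\theta,\sin\theta)$ in the plane. In $\mathbb{R}^n$ it holds for a signal that takes the $i$th value of a dense sequence of unit vectors on $[2^{1-i}\pi,2^{2-i}\pi)$, $i\ge1$.

**Finite difference algorithm.** Fix $0<a\le b$. A **run** is a sequence generated by

$$\begin{aligned}
x_{k+1}&=x_k-\tau_kq_kv_k,\qquad v_k=v(\varphi_k),\qquad\varphi_{k+1}\in\varphi_k+\tau_k[a,b],\\
q_k&=\frac{f(x_k+\lambda_k^+v_k)-f(x_k+\lambda_k^-v_k)}{w_k}+e_k,\qquad w_k:=\lambda_k^+-\lambda_k^->0 .
\end{aligned}\tag{4}$$

Here $\tau_k>0$, and we require $t_k:=\sum_{i<k}\tau_i\to\infty$. The interval $[\lambda_k^-,\lambda_k^+]$ is the **window**, and $e_k$ is an error. With $e_k=0$ this is the algorithm of [15, Section 5.2].

Fix a bounded open set $\mathcal U$, and let $\sigma$ be the chain rule defect of $f$ on $\mathcal U$.

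**Definition 2** *A run is **$\delta$-small** if $\tau_k$, $|\lambda_k^\pm|$ and $|e_k|$ never exceed $\delta$. It is **$\delta$-admissible** if it is $\delta$-small and, in the case $\sigma>0$, also satisfies for all $k$*

$$\sigma|v_k|\tau_k\le(3+\delta)w_k,\tag{5}$$

$$\lambda_k^-\le0\le\lambda_k^+,\qquad|\lambda_{k+1}^\pm-\lambda_k^\pm|\le\delta\tau_k .\tag{6}$$

Constant forward, backward and central windows all satisfy (6). Every tail of a $\delta$-admissible run is $\delta$-admissible.

## 5 Optimization without regularity

### 5.1 A preliminary result on limit curves

The **interpolation** of a run is the piecewise linear curve that takes the value $(x_k,\varphi_k)$ at time $t_k$. Put $T_0:=2\pi/a$.

**Proposition 1** *Let $v$ be a probing signal and let $\delta_j\to0$. Suppose the interpolations of a sequence of $\delta_j$-small runs converge uniformly on $[0,T]$ to $(x,\varphi)$.*

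1. *The limit is Lipschitz and, for almost all $t$,*
$$\dot x\in-v(\varphi)v(\varphi)^T\partial f(x),\qquad\dot\varphi\in[a,b].\tag{7}$$
2. *If the runs are $\delta_j$-admissible and $x$ stays in $\mathcal U$, then $\frac{d}{dt}f(x(t))<0$ for almost every $t$ at which $\dot x(t)\ne0$. In particular, $f\circ x$ is nonincreasing.*
3. *If, in addition, $T\ge T_0$ and $v$ is exciting at $x(0)$, then $f(x(T_0))<f(x(0))$.*

**Proof.** *Part 1.* The iterates remain in a bounded set up to time $T$, so their speeds are uniformly bounded. Thus the limit is Lipschitz, and $\varphi$ increases at a rate in $[a,b]$. Consequently, for almost every $t\in(0,T)$, both $x$ and $f\circ x$ are differentiable at $t$, and $v$ is continuous at $\varphi(t)$. Fix such a $t$ and put

$$\bar x=x(t),\qquad\bar v=v(\varphi(t)),\qquad I=\bar v^T\partial f(\bar x).$$

Let $L$ be a Lipschitz constant for $f$ on $\bar x+\overline{\mathcal B}$. Below, $C$ denotes constants that depend only on $L$, $\sigma$, $|\bar v|$ and $\sup|v|$.

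Given $\eta\in(0,1)$, choose $r<1/2$ such that $\partial f(y)\subseteq\partial f(\bar x)+\eta\overline{\mathcal B}$ whenever $|y-\bar x|\le2r$. Take $h>0$ small and then $j$ large. Then $\delta_j\le\eta$, and each step of the $j$th run that overlaps $[t,t+h]$ has $|v_k-\bar v|\le\eta$. Its endpoints and evaluation points lie within $r$ of $\bar x$.

By (F2), $q_k$ is within $C\eta$ of $I$ on these steps. So the velocity $-q_kv_k$ is within $C\eta$ of the segment $-I\bar v$, and by convexity so is its average over $[t,t+h]$. Letting $j\to\infty$, then $h\to0$, then $\eta\to0$, we obtain

$$\dot x(t)=-p\bar v\quad\text{for some }p\in I.$$

This proves (7).

*Part 2.* Suppose $\dot x(t)\ne0$, so that $p\ne0$ and $\bar v\ne0$. After discarding another null set of times, Definition 1 shows that $I$ has length at most $\sigma|\bar v|$. If $\sigma=0$, then (1) gives $\frac d{dt}f(x(t))=-p^2<0$.

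Now let $\sigma>0$. Fix $K\ge1$, and take $\eta$ so small that $\eta K$ is below a sufficiently small constant of type $C$. Choose $r$, $h$ and $j$ as above. Starting from the first $t_k\ge t$, divide the run into consecutive blocks. A block that begins at $k_0$, with $w:=w_{k_0}$, ends at the first $k_1$ with

$$\Delta:=t_{k_1}-t_{k_0}\ge Kw .$$

Since $\Delta\le(2K+1)\delta_j$, the blocks contained in $[t,t+h]$ fill that interval in the limit $j\to\infty$.

Consider one such block. For $k_0\le k<k_1$, condition (6) gives

$$|\lambda_k^\pm-\lambda_{k_0}^\pm|\le\eta Kw,\qquad|w_k-w|\le2\eta Kw,\qquad|\lambda_k^\pm|\le w_k\le2w.\tag{8}$$

Then (5) gives $\tau_k\le Cw$, so $Kw\le\Delta\le CKw$.

We compare the block with an iteration on a fixed line. Define $s_{k_0}=0$ and $s_{k+1}=s_k-\tau_kq_k$. For $k_0\le k\le k_1$,

$$|s_k|\le C\Delta,\qquad|x_k-x_{k_0}-s_k\bar v|\le C\eta\Delta.\tag{9}$$

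On the smallest interval containing these $s_k$, define

$$D(s):=-\frac{g(s+\lambda_{k_0}^+)-g(s+\lambda_{k_0}^-)}{w},\qquad\text{where }g(s):=f(x_{k_0}+s\bar v).$$

For large $j$, all the points involved lie within $2r$ of $\bar x$. There, $g'$ takes its values almost everywhere in an interval of length at most $(\sigma+2\eta)|\bar v|$. Hence $|D|\le L|\bar v|$, and $D$ is Lipschitz with constant

$$\beta:=(\sigma+2\eta)|\bar v|/w .$$

By (8) and (9), the evaluation point $x_k+\lambda_k^\pm v_k$ is within $C\eta Kw$ of $x_{k_0}+(s_k+\lambda_{k_0}^\pm)\bar v$. Together with (5) and (8), this yields

$$|q_k+D(s_k)|\le C\eta K,\qquad\beta\tau_k\le3+C\eta K .$$

Put $\tau_k':=\min\{\tau_k,3/\beta\}$. It follows that

$$\Big|\frac{s_{k+1}-s_k}{\tau_k'}-D(s_k)\Big|\le\epsilon:=C\eta K\le1 .$$

We now apply Lemma 1 with $M=L|\bar v|+1$ and the step sizes $\tau_k'$. If $s_{k_1}\ge0$, we use the function $D+\epsilon$. Otherwise we use the function $s\mapsto-D(-s)+\epsilon$ and the points $-s_k$. In either case, for $\mu\in(0,M]$,

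$$\int_0^{s_{k_1}}D\ \ge\ \frac\mu4\big(|s_{k_1}|-\rho(\mu)\Delta\big)-Cw-\epsilon|s_{k_1}|.\tag{10}$$

The function $-D$ is the derivative of the average of $g$ over $[s+\lambda_{k_0}^-,s+\lambda_{k_0}^+]$. This average differs from $g(s)$ by at most $Cw$. Using (9), (10) and $w\le\Delta/K$, we get

$$f(x_{k_1})-f(x_{k_0})\le-\frac\mu4\Big(\frac{|x_{k_1}-x_{k_0}|}{|\bar v|}-\rho(\mu)\Delta\Big)+C\Big(\eta K+\frac1K\Big)\Delta .$$

Sum over the blocks, use the triangle inequality, and let $j\to\infty$. Divide by $h$, and let $h\to0$, then $\eta\to0$, then $K\to\infty$. The result is

$$\tfrac d{dt}f(x(t))\le-\tfrac\mu4\big(|p|-\rho(\mu)\big).$$

The right side is negative for small $\mu$. Where $\dot x(t)=0$, the derivative of $f\circ x$ is zero. This proves part 2.

*Part 3.* If $f(x(T_0))=f(x(0))$, then $x$ is constant on $[0,T_0]$ by part 2. By (7), $0\in v(\varphi(t))^T\partial f(x(0))$ for almost all $t\le T_0$. The Lipschitz function $\varphi$ maps null sets to null sets and covers a full period. So $v$ is not exciting at $x(0)$. ■

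### 5.2 Convergence of the algorithm

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $\mathcal U\supset\mathcal C$. For each $\varepsilon>0$ there exist $\delta>0$ and $T>0$ such that every $\delta$-admissible run with $x_0\in\mathcal C$ satisfies*

$$|x_k|_{\mathcal C}\le\varepsilon,\qquad f(x_k)\le\max\{f(x_0),\underline f\}+\varepsilon\qquad\text{for all }k,$$

*and $|x_k|_{\mathcal A}\le\varepsilon$ whenever $t_k\ge T$.*

**Proof.** Consider any sequence of $\delta_j$-admissible runs starting in $\mathcal C$, with $\delta_j\to0$. By periodicity we may take their initial phases in $[0,2\pi]$. We first show that a subsequence of their interpolations converges uniformly on $[0,T_0+1]$ to a limit with $x(t)\in\mathcal C$.

Choose $r>0$ with $\mathcal C+r\overline{\mathcal B}\subset\mathcal U$. Stop the $j$th interpolation at the first time $T_j$ at which its distance from $\mathcal C$ equals $r$, or at $T_j=T_0+1$ if this does not happen earlier. The stopped curves are uniformly Lipschitz. Along a subsequence they converge uniformly to some $(x,\varphi)$, and $T_j\to T^*>0$.

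Proposition 1 applies on each $[0,T']$ with $T'<T^*$. Thus $f\circ x$ is nonincreasing on $[0,T^*]$, and $x$ stays in $\mathcal C$. For large $j$ the distance $r$ is therefore never reached, and $T_j=T_0+1$, as required.

For a given run, let $k^*$ be the first index with $t_{k^*}\ge T_0$. We claim that for each $\eta>0$ there are $c>0$ and $\delta\in(0,1)$ such that every $\delta$-admissible run starting in $\mathcal C$ satisfies:

- (i) $|x_k|_{\mathcal C}\le\eta$ and $f(x_k)\le f(x_0)+\eta$ for $k\le k^*$;
- (ii) $f(x_{k^*})\le f(x_0)-c$ if $f(x_0)\ge\underline f+\eta$.

If not, choose a violating run for each $c=\delta=1/j$, and pass to a limit as above. Statement (i) holds for large $j$, so (ii) must fail. The limit then has $x(0)\in\mathcal C\setminus\mathcal A$ and $f(x(T_0))\ge f(x(0))$. This contradicts part 3 of Proposition 1.

Now take $\eta$ with $2\eta\le\overline f-\underline f$ and $3\eta\le\varepsilon$. By compactness, we may also require that $|x|_{\mathcal C}\le\eta$ and $f(x)\le\underline f+3\eta$ together imply $|x|_{\mathcal A}\le\varepsilon$.

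Apply the claim to the run, then to its tail from $k^*$, and so on. Each of these stages lasts at most $T_0+1$. By induction, stage $i=0,1,\dots$ starts at a point where

$$f\le\max\{f(x_0)-ic,\ \underline f+2\eta\}\le\overline f .$$

In particular, each stage starts in $\mathcal C$. During the stage, $f$ exceeds this bound by at most $\eta$, and $|x_k|_{\mathcal C}\le\eta$. The theorem follows with $T=(T_0+1)\big(1+(\overline f-\underline f)/c\big)$. ■

Call a run **vanishing** if it has a $\delta$-admissible tail for every $\delta>0$. Whatever the value of $\sigma$, an example is given by

$$\lambda_k^\pm=\pm(k+k_0)^{-1/2},\qquad\tau_k=(k+k_0)^{-3/4},\qquad e_k=0,\qquad k_0\ge1.$$

For any given $\delta$, the whole of this run is $\delta$-admissible when $k_0$ is large.

**Corollary 1** *Under the hypotheses of Theorem 1 there is $\delta_0>0$ such that every vanishing, $\delta_0$-admissible run starting in $\mathcal C$ satisfies $|x_k|_{\mathcal A}\to0$.*

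**Proof.** Take $\delta_0$ from Theorem 1 for an $\varepsilon$ with $\mathcal A+\varepsilon\overline{\mathcal B}\subseteq\mathcal C$. Then $x_k\in\mathcal C$ for all large $k$. Apply the theorem to late tails, with arbitrary $\varepsilon$. ■

The next statement does not need Assumption 1.

**Corollary 2** *Let $v$ be exciting at every nonstationary point of $f$. Suppose a vanishing run stays in a compact subset of $\mathcal U$. Then every accumulation point $x^*$ with $f(x^*)=\liminf_k f(x_k)$ is stationary.*

**Proof.** Take later and later tails whose initial points tend to $x^*$. A subsequence of their interpolations converges on $[0,T_0]$. The limit curve $x$ starts at $x^*$ and consists of accumulation points, so $f(x(T_0))\ge f(x^*)$. By part 3 of Proposition 1, $v$ is not exciting at $x^*$. ■

## 6 On the necessity of the conditions

### 6.1 The step size and the window

In Theorem 2 and Lemma 2 we take $n=2$, $v(\theta)=(\cos\theta,\sin\theta)$, $e_k=0$, a constant step size $\tau$, and $\varphi_k=ka\tau$.

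**Theorem 2** *Consider either of the following families of parameters.*

- *(a) For a given $\gamma>3$: $\lambda_k^\pm=\pm\lambda$ and $\tau=\gamma\lambda$.*
- *(b) For a given $\kappa>0$: $\lambda_k^-\le0\le\lambda_k^+$, $\ \tau\le\kappa w_k$, and $|\lambda_{k+1}^\pm-\lambda_k^\pm|\le\kappa\tau$.*

*In each case there is a radially unbounded, 1-Lipschitz function $f$ whose only stationary point is its minimizer $0$, with the following property. For a sequence of parameters in the family, with $\tau\to0$ and $\sup_k|\lambda_k^\pm|\to0$, the iteration (4) has locally exponentially stable periodic orbits. These orbits approach a circle of positive radius centered at $0$.*

Such a function satisfies Assumptions 1 and 2 with $\mathcal A=\{0\}$ and any $\overline f>f(0)$, and it has $\sigma\le2$. Thus (a) shows that the constant 3 in (5) cannot be increased. Part (b) shows that $\delta$ in (6) cannot be replaced by a fixed positive number, even if the constant in (5) is made arbitrarily small.

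We construct scalar iterations that advance forever across a periodic function, and then wrap them around circles. Circular orbits also underlie the subgradient examples of [5].

A **ratchet** consists of an integer $m\ge1$, numbers $P,\gamma>0$, a smooth $P$-periodic function $g$, a sequence with $s_{k+m}=s_k+P$, and $m$-periodic sequences $\alpha_k^-<0<\alpha_k^+$. We require that the $2m$ numbers $s_k+\alpha_k^\pm$, $0\le k<m$, be distinct modulo $P$, and that

$$s_{k+1}=s_k-\gamma\,\frac{g(s_k+\alpha_k^+)-g(s_k+\alpha_k^-)}{\alpha_k^+-\alpha_k^-}.\tag{11}$$

The **speed** of the ratchet is $P/(m\gamma)$.

**Lemma 2** *Suppose a sequence of ratchets has $|g'|\le\ell$ for a common $\ell<1$, and speeds that decrease strictly to a positive limit. Then there are a function $f$, and a scale $\lambda>0$ for each ratchet, such that the conclusion of Theorem 2 holds for the parameters $\tau=\gamma\lambda$, $\lambda_k^\pm=\lambda\alpha_k^\pm$.*

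**Proof.** Put $\epsilon=(1-\ell)/4$. Let $R_j$ be the $j$th speed divided by $a$, so that $R_j\downarrow R_\infty>0$. Choose annuli $\{x:||x|-R_j|<\zeta_j\}$ with disjoint closures, lying outside the circle of radius $R_\infty$, and with $\ell R_j/(R_j-\zeta_j)\le\ell+\epsilon$. We modify $\epsilon|x|$ separately in each annulus. Fix one ratchet, drop the index $j$, and identify the plane with $\mathbb C$.

*The orbit.* For a large integer $N$, set $\psi=2\pi/(mN)$ and $\lambda=\psi/(a\gamma)$. Then $v_k=e^{\mathrm ik\psi}$ and $m\psi=\lambda P/R$. Error terms below refer to $N\to\infty$. Define

$$x_0=\frac{\lambda\sum_{k<m}(s_{k+1}-s_k)v_k}{e^{\mathrm im\psi}-1},\qquad x_{k+1}=x_k+\lambda(s_{k+1}-s_k)v_k .$$

Then $x_{k+m}=e^{\mathrm im\psi}x_k$, so this sequence has period $mN$. Also $x_0=-\mathrm iR+O(\lambda)$. For $0\le k<m$, the evaluation points $z_k^\pm=x_k+\lambda\alpha_k^\pm v_k$ satisfy

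$$z_k^\pm/x_0=1+\mathrm i\lambda(s_k-s_0+\alpha_k^\pm)/R+O(\lambda^2).$$

The angular coordinate $\xi(x):=s_0+(R/\lambda)\arg(x/x_0)$ is defined modulo $NP$, and we obtain

$$|z_k^\pm|=|x_0|+O(\lambda^2),\qquad\xi(z_k^\pm)=s_k+\alpha_k^\pm+O(\lambda).\tag{12}$$

By rotation, all $2mN$ evaluation points in one period are distinct when $N$ is large.

*The function values.* Let $\chi$ be smooth, with values in $[0,1]$, supported in $(R-\zeta,R+\zeta)$ and equal to 1 near $R$. For $0\le k<m$, fix a smooth $P$-periodic function $b_k$ that equals 1 near $s_k+\alpha_k^+$ and 0 near the other $2m-1$ numbers $s_l+\alpha_l^\pm$. Set

$$F(x)=\epsilon|x|+\lambda\chi(|x|)\Big(g+\sum_{k<m}c_kb_k\Big)(\xi(x)).$$

By (12), there are coefficients $c_k=O(\lambda)$ for which

$$F(z_k^+)-F(z_k^-)=\lambda\big[g(s_k+\alpha_k^+)-g(s_k+\alpha_k^-)\big]$$

holds exactly for $0\le k<m$. Since $F$ is invariant under rotation by $m\psi$, it holds for all $k$. By (11), $(x_k)$ is an orbit of (4) for $F$.

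The radial derivative of $F$ is $\epsilon+O(\lambda)$, and its tangential derivative has modulus at most $\ell+\epsilon+O(\lambda)$. So, for large $N$ and $x\ne0$,

$$|\nabla F(x)|<1,\qquad x^T\nabla F(x)>\epsilon|x|/2.\tag{13}$$

*Stability.* Fix $\epsilon_1\in(0,\epsilon]$ with $2\epsilon_1\gamma<\min_k(\alpha_k^+-\alpha_k^-)$, and put $p_k^\pm=(-\mathrm i\epsilon\pm\epsilon_1)v_k$. Since $z_k^\pm/|z_k^\pm|=-\mathrm iv_k+O(\lambda)$, the vector $p_k^\pm$ satisfies the inequalities (13) at $z_k^\pm$ for large $N$. Near each evaluation point $z$, with corresponding vector $p$, add to $F$ the term

$$\chi_0(|x-z|)\,(p-\nabla F(z))^T(x-z).$$

Here $\chi_0$ is smooth, has values in $[0,1]$, and equals 1 near 0. Taking it to be a slowly varying function of $\log r$, we can make both its support and $\sup_r r|\chi_0'(r)|$ as small as we wish. On that support the new gradient is then arbitrarily close to the segment from $\nabla F(z)$ to $p$, so (13) persists.

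The value at $z$ is unchanged, and the gradient there becomes $p$. The Jacobian of the $k$th step along the orbit is now

$$\mathrm{Id}-\frac{2\epsilon_1\gamma}{\alpha_k^+-\alpha_k^-}\,v_kv_k^T ,$$

where the coefficient lies in $(0,1)$. This matrix strictly shortens every vector that is not orthogonal to $v_k$, and fixes the others. The $v_k$ span the plane, so the product over a period has norm less than one. The orbit is therefore locally exponentially stable.

*Assembly.* For the $j$th ratchet, take $N$ so large that $\tau$, $\sup_k|\lambda_k^\pm|$ and $\sup_x|F(x)-\epsilon|x||$ are at most $1/j$. Let $f$ equal the corresponding $F$ in each annulus, and $\epsilon|x|$ elsewhere. Then $f$ is continuous. Away from the origin and the circle $|x|=R_\infty$, it is smooth and satisfies (13).

A line meets this exceptional set in at most three points, so $f$ is 1-Lipschitz. By (F3), every element of $x^T\partial f(x)$ is at least $\epsilon|x|/2$. Hence $f(x)\ge\epsilon|x|/2$, and the origin is the only stationary point. The orbits approach the circle $|x|=R_\infty$. ■

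**Proof of Theorem 2.** It remains to supply the ratchets.

(a) Choose $\ell<1$ with $Q:=1+\gamma\ell>4$. Fix $P_1\in(4,Q)$, and choose $m$ with $P_1Q^{m-1}<Q^m-1$. For $P\in(4,P_1]$, put

$$s_k=\frac{PQ^k}{Q^m-1}\quad(0\le k\le m),\qquad\alpha_k^\pm=\pm1,\qquad g(s)=-\ell\,|s|_{P\mathbb Z}.$$

Then $0<s_0<\dots<s_{m-1}<1$ and $s_m=s_0+P$. Extend the sequence by $s_{k+m}=s_k+P$.

For $0<s<1$ we have $g(s+1)-g(s-1)=-2\ell s$. Thus (11) reads $s_{k+1}=Qs_k$ for $0\le k<m$, which is true. The numbers $s_k\pm1$ are distinct modulo $P$ and avoid the corners of $g$. Convolution with a narrow symmetric kernel makes $g$ smooth, keeps $|g'|\le\ell$, and leaves its values at these numbers unchanged. Apply Lemma 2 with $P\downarrow4$.

(b) Take $P=2\pi$, a large odd integer $m$, and $y_k=2\pi k/m$. For $A\in[m^{-1/2},2m^{-1/2}]$, put $W_k=2\pi-A\cos y_k$. No $\cos y_k$ vanishes, and $y\mapsto y-A\cos y$ is injective on the circle. So, for all but finitely many $A$, the numbers $y_k$ and $y_k+W_k$, $0\le k<m$, are distinct modulo $2\pi$. Fix such an $A$. As $m\to\infty$,

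$$H_k:=-\frac{\sin(y_k+W_k)-\sin y_k}{W_k}=\frac{A\cos^2y_k}{2\pi}+O(A^2),$$

$$S:=\sum_{k<m}H_k=\frac{mA}{4\pi}\big(1+O(A)\big)\to\infty .$$

Define

$$s_0=\pi,\qquad s_{k+1}=s_k+\frac{2\pi H_k}{S},\qquad\alpha_k^-=y_k-s_k,\qquad\alpha_k^+=\alpha_k^-+W_k .$$

Then $s_{k+m}=s_k+2\pi$, and $s_{k+1}-s_k=(4\pi/m)\cos^2y_k+O(A/m)$. It follows that

$$\alpha_k^\pm=\pm\pi-\tfrac12\sin2y_k+o(1),\qquad|\alpha_{k+1}^\pm-\alpha_k^\pm|=O(1/m).$$

For any $\gamma\in[\kappa,2\kappa]$, equation (11) holds with $g(s)=\frac{2\pi}{S\gamma}\sin s$. Fix $m$ so large that, for all these $\gamma$,

$$|g'|\le\tfrac12,\qquad\alpha_k^-<0<\alpha_k^+,\qquad W_k\ge2,\qquad|\alpha_{k+1}^\pm-\alpha_k^\pm|\le\kappa^2 .$$

At every scale $\lambda$, the resulting parameters belong to family (b). Apply Lemma 2 with $\gamma\uparrow2\kappa$. ■

By part 1 of Proposition 1, a subsequence of the orbits converges to a solution of (7) that remains on the circle $|x|=R_\infty$ for all time. So the asymptotic stability statement [15, Proposition 1] is false without regularity. Theorem 1 nevertheless applies to the same function, for example with small central differences and $\tau\le3\lambda$.

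The constant 3 is also sharp for $n>2$. Add $x_3^2+\dots+x_n^2$ to the function from (a), constructed with $2a$ in place of $a$. Let $v$ make one full turn in the first coordinate plane during $[0,\pi)$, and run through the remaining coordinate vectors during $[\pi,2\pi)$. Then $\sigma\le2$ and Assumptions 1 and 2 hold. In the plane $x_3=\dots=x_n=0$ the additional central differences vanish, so the periodic orbits persist.

### 6.2 The excitation condition

Section 6 of [15] asks whether GPE is necessary for the algorithm. For regular $f$ and continuous $v$, it is necessary for the conclusion of Theorem 1.

To see this, suppose $v$ is not exciting at $x^*\in\mathcal C\setminus\mathcal A$. The set of $\theta$ with $0\notin v(\theta)^T\partial f(x^*)$ is open and null, hence empty. By regularity, $f'(x^*;\pm v_k)\ge0$ for every $k$. Short forward difference quotients at $x^*$ are therefore at least $-\delta$, and short backward ones are at most $\delta$. Sliding the window from one position to the other gives a quotient in $[-\delta,\delta]$, which $e_k$ can cancel. So, for every $\delta$, some $\delta$-admissible run stays at $x^*$.

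If $f$ is convex, the same argument gives a quotient equal to zero, and no error term is needed. The argument uses the freedom to choose the windows, and does not settle the question for fixed central differences.

## 7 Conclusion

Regularity is not needed for minimization by persistently exciting finite differences. Under the remaining assumptions of [15], it suffices that the parameters be small, that the window contain the current point and vary slowly, and that $\sigma|v_k|\tau_k\le3w_k$. The constant and the slow variation requirement are both sharp over the class of Lipschitz functions. Convergence rates, and the excitation needed when the window is fixed, remain to be determined.
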